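# Fully Polynomial Approximation for Knapsack Problems with Unboundedly Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Multiple Constraint Knapsack Problem (MCKP), each of $k$ constraints bounds the weight chosen from a given set of items. A fully polynomial time approximation scheme (FPTAS) is known for every fixed $k$. This paper asks how the sets may overlap if an FPTAS is to exist for unbounded $k$. The overlaps are recorded by a hypergraph on the constraints, called the pattern. It limits neither the number of items with the same memberships nor the items lying in one set only. We prove, for both the 0/1 and the integer problem:

1) There is an FPTAS whenever the patterns have bounded treewidth and bounded local connectivity.

2) Unless $FPT=W[1]$, both conditions are necessary for every recursively enumerable hereditary class of patterns in which two constraints share boundedly many hyperedges.

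3) Unless $FPT=W[1]$, a recursively enumerable, subgraph-closed class of intersection graphs of the sets admits an FPTAS exactly when its treewidth and local edge-connectivity are bounded. Thus Halin graphs admit one and, under this assumption, outerplanar graphs do not, although they admit a scheme that is quasi-polynomial in the input length and $1/\varepsilon$.

**Keywords** knapsack problem, FPTAS, treewidth, edge-connectivity, dichotomy

## 1 Introduction

Zhang and Zhang [1] studied knapsack problems in which several overlapping sets of items each have a capacity. They gave an FPTAS for any fixed number of sets, and showed that no constant ratio is achievable in general unless $P=NP$. Their scheme treats all items that lie in the same sets as one ordinary knapsack. Such items therefore cause little difficulty, however many there are, and what matters is the way in which the sets overlap. We ask which systems of overlaps admit an FPTAS when the number of sets is unbounded.

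### 1.1 Knapsack Problems and Their Patterns

An instance $I$ of MCKP consists of positive integers $v_j,w_j$ $(1\le j\le n)$, non-empty sets $S_1,\dots,S_k$ with union $\{1,\dots,n\}$, and positive integers $b_1,\dots,b_k$. The problem is

$$\max \sum_{j=1}^n v_jx_j\qquad \text{s.t.}\quad \sum_{j\in S_i}w_jx_j\le b_i,\quad i=1,\dots,k.$$

In 0/1 MCKP each $x_j$ is 0 or 1, and in Integer MCKP it is any non-negative integer. We assume $w_j\le b_i$ for $j\in S_i$. Numbers are written in binary, and $|I|$ is the input length.

The *type* of item $j$ is $\{i\mid j\in S_i\}$. An item is *private* if its type has one element. The *pattern* $H$ of $I$ is the hypergraph on the constraints $1,\dots,k$ whose edges are the distinct types with at least two elements. Its *incidence graph* $B(H)$ has a node for every constraint and every type of $H$, with $i$ adjacent to $p$ when $i\in p$. We use three parameters.

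- The *treewidth* $\mathrm{tw}(H)$ is the treewidth of $B(H)$.
- The *local connectivity* $\lambda(H)$ is the largest number of paths in $B(H)$ that join the same two distinct constraints and pairwise share no type. By Menger's theorem, any two constraints can be separated by deleting at most $\lambda(H)$ types.
- The *overlap* is the largest number of types containing two given distinct constraints.

A class of patterns is *hereditary* if it is closed under deleting types and constraints. When a constraint is deleted, it is removed from every type, types with fewer than two elements are discarded, and equal types are identified.

The *intersection graph* of $I$ is a coarser description. Its vertices are the constraints, and $i\ne i'$ are adjacent when $S_i\cap S_{i'}\neq\emptyset$.

**Note.** Both kinds of instance considered in [1] have bounded overlap. For fixed $k$ the overlap is below $2^k$, and in the hard instances built there from Max Clique it is at most 1.

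### 1.2 Main Results

All results hold for both 0/1 MCKP and Integer MCKP. The assumption $FPT\ne W[1]$ says that no algorithm decides whether an $m$-vertex graph has a clique of size $q$ in time $g(q)m^{O(1)}$ with $g$ computable [2].

1) A solution of value at least $(1-\varepsilon)\mathrm{OPT}(I)$ can be found in time $(|I|/\varepsilon)^{O((\mathrm{tw}(H)+1)(\lambda(H)+1))}$ (Theorem 2).

2) Assume $FPT\ne W[1]$. A recursively enumerable hereditary class of patterns of bounded overlap admits an FPTAS if and only if $\mathrm{tw}$ and $\lambda$ are bounded on it (Theorem 3).

3) Assume $FPT\ne W[1]$. A recursively enumerable, subgraph-closed class of intersection graphs admits an FPTAS if and only if it has bounded treewidth and bounded local edge-connectivity (Theorem 4). No condition on the overlap is needed here.

MCKP is also known as column-restricted packing [3]. When every item lies in two sets, it is the demand matching problem with parallel edges allowed. Shepherd and Vetta [4] gave an FPTAS for demand matching on trees. Ahmadian and Friggstad [5] gave a PTAS on graphs excluding a fixed minor, and proved strong NP-hardness on simple bipartite planar graphs. For types that are intervals, Doron-Arad, Grandoni and Kulik [6] ruled out time $g(k)(|I|/\varepsilon)^{O(1)}$ unless $FPT=W[1]$. Each of these results concerns particular families of patterns. Result 1) implies the existence of the schemes of [1] and [4], though not their running times, and results 2) and 3) show where it is best possible.

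Several ideas are borrowed. The grouping by types is from [1], value scaling is from [7], and the removal of dominated partial solutions is from [8]. Forcing an equation by opposite knapsack inequalities is classical [9], and a reduction from choosing one summand per list is used in [6]. The form of the classification and the use of grid-like subgraphs follow Grohe [10].

### 1.3 Outline of the Paper

Section 2 proves the hardness result. Section 3 gives an exact algorithm for small values. Section 4 turns it into an approximation scheme and completes the classification of patterns. Section 5 treats intersection graphs, and Section 6 describes the case that remains open.

## 2 The Hardness of Fully Polynomial Approximation

An item has the same weight in all of its constraints. We first show that, on suitably colored patterns, private items can remove this restriction.

### 2.1 Simulating Arbitrary Load Vectors

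An instance of *Vector Selection* on a pattern $H$ gives, for each type $p$ of $H$, a non-empty list $a_p(1),\dots,a_p(N_p)$ of vectors in $\mathbb Z^k$ that vanish outside $p$. It asks for indices $z_p$ such that $\sum_p a_p(z_p)\le 0$ in every coordinate.

A *star coloring* of $H$ with $d$ colors gives each type $p$ a color $\gamma(p)\in\{1,\dots,d\}$ and a *center* $o(p)\in p$. For every $i\in p-\{o(p)\}$, the type $p$ must be the only type of color $\gamma(p)$ containing $i$.

**Lemma 1.** *Fix $d$. From an instance of Vector Selection on $H$ and a star coloring of $H$ with $d$ colors, one can construct in polynomial time an MCKP instance $I$ with pattern $H$ and an integer $V$, polynomially bounded in the input length, with the following property. In both the 0/1 and the integer version, $\mathrm{OPT}(I)\le V$, with equality if and only if the Vector Selection instance has a solution.*

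*Proof.* Let $H$ have $l$ types, where we may assume $l\ge1$, and let $l_i$ of them contain $i$. Put
$$N=\max_p N_p,\qquad Y=2Nl,\qquad \beta=(l+1)Y+1,\qquad D_i=\{p\mid i\in p,\ i\ne o(p)\}.$$
Every item will have a *code* $c$ and a *correction* $f$.

For each type $p$ and each $z\in\{1,\dots,N_p\}$, create an item $(p,z)$ of type $p$ with
$$c=\beta^{d+1}+(N+z)\beta^{\gamma(p)},\qquad f=a_p(z)_{o(p)}.$$

For each constraint $i$, consider all $y\in\{0,\dots,Y\}^d$ such that $z_p(y):=y_{\gamma(p)}-N$ lies in $\{1,\dots,N_p\}$ for every $p\in D_i$. For each such $y$, create a private item $(i,y)$ of type $\{i\}$ with
$$c=\beta^{d+1}+\sum_{h=1}^d (Y-y_h)\beta^h+1,\qquad
f=\sum_{p\in D_i}\bigl(a_p(z_p(y))_i-a_p(z_p(y))_{o(p)}\bigr).$$

Let $F$ be the largest absolute value of a correction, and put
$$c_i=(l_i+1)\beta^{d+1}+Y\sum_{h=1}^d\beta^h+1,\qquad V=\sum_{i=1}^k c_i,\qquad M=(F+1)(V+1).$$
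An item has weight $Mc+f>0$, and its value is $c$ times the size of its type. The capacities are $b_i=Mc_i$.

Every item fits by itself. Indeed, if $l_i\ge1$, the codes in $S_i$ are smaller than $2\beta^{d+1}\le c_i$. If $l_i=0$, they are at most $c_i$ and the corrections vanish. Since $d$ is fixed, $V$ and the number of items are polynomially bounded.

*Upper bound.* Take a feasible solution, and let $C_i$ be the sum of the codes chosen from $S_i$, with multiplicities. An item has weight at least $(M-F)c$, so $(M-F)C_i\le Mc_i$. Since $M>F(c_i+1)$, this gives $C_i\le c_i$. The value of the solution is $\sum_i C_i\le V$.

*Solutions of value $V$.* In such a solution $C_i=c_i$ for all $i$. Every code is at least $\beta^{d+1}$, and $c_i<(l_i+2)\beta^{d+1}$. Hence at most $l+1$ items are chosen from $S_i$. Their base-$\beta$ digits in positions $0,\dots,d$ are at most $Y$, so their sum has no carries in these positions.

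Position 0 shows that exactly one private item $(i,y)$ is chosen from $S_i$. Let $p\in D_i$. No other type of color $\gamma(p)$ contains $i$. Position $\gamma(p)$ therefore shows that the numbers $N+z$, over the chosen items $(p,z)$, add up to $y_{\gamma(p)}\in(N,2N]$. So exactly one item $(p,z_p)$ is chosen, and $z_p=z_p(y)$.

Every type of $H$ belongs to some $D_i$, so $z_p$ is now defined for all $p$. The corrections chosen from $S_i$ add up to
$$\sum_{p\ni i}a_p(z_p)_{o(p)}+\sum_{p\in D_i}\bigl(a_p(z_p)_i-a_p(z_p)_{o(p)}\bigr)=\sum_{p\ni i}a_p(z_p)_i. \tag{2.1}$$
As $C_i=c_i$, constraint $i$ says that (2.1) is at most 0. Thus $(z_p)$ solves Vector Selection.

*Converse.* Given a solution $(z_p)$, choose every item $(p,z_p)$ once. For each $i$, also choose the item $(i,y)$ in which $y_h$ is the sum of $N+z_p$ over the types $p\ni i$ of color $h$. This item exists, because $y_h\le Y$ and $y_{\gamma(p)}=N+z_p$ for $p\in D_i$. Then $C_i=c_i$ for all $i$, and (2.1) shows feasibility. ∎

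### 2.2 Two Obstructions

For $q\ge2$ we define a graph $W_q$. Draw the boundaries of $q$ disjoint thin horizontal rectangles and $q$ disjoint thin vertical rectangles, so that each horizontal one crosses each vertical one. Replace every crossing point by two adjacent vertices, one receiving the north and west arms and the other the south and east arms. Finally subdivide every edge twice.

The graph $W_q$ is planar, has degrees 2 and 3, and has no cycle of length at most 4. It contains $q$ disjoint *horizontal* cycles and $q$ disjoint *vertical* cycles, and every horizontal cycle shares an edge with every vertical cycle. Its subdivisions have the same properties.

A *$q$-obstruction* in $H$ is one of the following:

(a) a family of $q(q+1)/2$ paths in $B(H)$ that join two distinct constraints and pairwise share no type;

(b) a subgraph of $B(H)$ that is a subdivision of $W_q$.

**Lemma 2.** *Given a $q$-obstruction in $H$ and a graph $\Gamma$ with at least one edge, one can construct in polynomial time an instance of Vector Selection on $H$ that has a solution if and only if $\Gamma$ has a clique of size $q$.*

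*Proof.* Let $\Gamma$ have vertices $1,\dots,m$, and let $e_i$ denote the $i$-th unit vector. Types outside the obstruction get the list consisting of the zero vector. Every listed vector will have coordinate sum zero. A selection is therefore a solution exactly when its total is zero. We also use the following fact.

$(*)$ A combination of distinct powers of $m$, with integer coefficients of absolute value less than $m$, is zero only if all coefficients are zero.

*Case (a).* Assign distinct powers $\theta_{rs}$ of $m$ to the ordered pairs $r\ne s$ in $\{1,\dots,q\}$. Form the $q(q+1)/2$ lists of integers
$$A_r=\Bigl\{-x\sum_{s\ne r}\theta_{rs}\Bigm| 1\le x\le m\Bigr\},\qquad
A_{rs}=\{x\theta_{rs}+y\theta_{sr}\mid x,y\text{ adjacent in }\Gamma\}\quad(r<s).$$
Choose one number from each list. By $(*)$, the sum is zero exactly when the pair chosen in each $A_{rs}$ consists of the vertices chosen in $A_r$ and $A_s$. So a zero sum exists if and only if $\Gamma$ has a clique of size $q$.

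Direct the paths from one common end $u$ to the other end $u'$, and assign one list to each path. If the path with list $A$ contains the consecutive nodes $i,p,i'$, give $p$ the vectors $\alpha(e_i-e_{i'})$ for $\alpha\in A$.

Given a zero sum, use the chosen number throughout each path. The total is that sum times $e_u-e_{u'}$, which is zero. Conversely, coordinate $u$ of the total of any selection is the sum of the numbers used on the first types of the paths. A solution thus gives a zero sum.

*Case (b).* Orient the $2q$ cycles, and assign a different power $\theta_C$ of $m$ to each cycle $C$. If $i,p,i'$ are consecutive on $C$, put $g_{p,C}=\theta_C(e_i-e_{i'})$.

A type on exactly one cycle $C$ gets the vectors $xg_{p,C}$ for $1\le x\le m$. A type on the $r$-th horizontal cycle $C$ and the $s$-th vertical cycle $C'$ gets the vectors $xg_{p,C}+yg_{p,C'}$. Here $(x,y)$ ranges over pairs of equal vertices of $\Gamma$ if $r=s$, and over pairs of adjacent vertices otherwise.

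A selection labels the types along each cycle with vertices of $\Gamma$. Coordinate $i$ of its total is the sum, over the cycles $C$ through $i$, of $\theta_C$ times the difference of the two labels next to $i$ on $C$. By $(*)$, the total is zero exactly when each cycle has a constant label.

Every horizontal cycle shares a type with every vertical cycle. Hence, in a solution, the two cycles with index $r$ have the same label, and labels with different indices are adjacent. These labels form a clique of size $q$. Conversely, any such clique supplies constant labels. ∎

### 2.3 Finding Colorable Obstructions

Let the nodes of a graph be linearly ordered. Say that $y$ is *reached* from $x$ if there is a path of length 1 or 2 from $x$ to $y$ on which $y$ is the largest node. We use two known facts.

**Fact 1** ([11]). *If $W$ is planar and has maximum degree at most 3, then every graph of sufficiently large treewidth contains a subdivision of $W$ as a subgraph.*

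**Fact 2** ([12, 13]). *For every graph $W$ and integer $s$ there is an integer $r$ with the following property. Every graph with no induced $K_s$, no induced $K_{s,s}$ and no induced subdivision of $W$ has an order in which at most $r$ nodes are reached from each node.*

Fact 1 is the theorem on excluding a planar minor, since a minor of maximum degree 3 is also a topological minor. Fact 2 combines Dvořák's theorem that these graphs have bounded expansion with Zhu's theorem that such classes have bounded weak coloring numbers.

**Lemma 3.** *Let $H$ have overlap at most $\omega$, and let $B(H)$ be ordered so that at most $r$ nodes are reached from each node. Then $H$ has a star coloring with $2(r+\omega r^2)+1$ colors.*

*Proof.* Let $o(p)$ be the largest constraint in $p$. Two distinct types *conflict* if they share a constraint that is not the center of both. Any coloring that gives conflicting types different colors is a star coloring.

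Let $p,p'$ conflict, say with $i\in p\cap p'$ and $i\ne o(p)$. We orient this conflict as follows.

If the largest of $p,i,p'$ is a type, orient the conflict towards it. That type is reached from the other one, so at most $r$ such arcs leave any type.

Otherwise $i$ is the largest, and we orient the conflict from $p'$ to $p$. Now $i$ is reached from $p'$, and $o(p)$ is reached from $i$ along the path $i,p,o(p)$. Moreover, $p$ is one of at most $\omega$ types containing $i$ and $o(p)$. So at most $\omega r^2$ such arcs leave $p'$.

Every subgraph of the conflict graph thus has a node of degree at most $2(r+\omega r^2)$. Greedy coloring finishes the proof. ∎

**Theorem 1.** *Let $\mathcal H$ be a recursively enumerable hereditary class of patterns of bounded overlap, on which $\mathrm{tw}$ or $\lambda$ is unbounded. Unless $FPT=W[1]$, neither 0/1 MCKP nor Integer MCKP with patterns in $\mathcal H$ has an approximation scheme running in time $g(k)(|I|/\varepsilon)^{O(1)}$ with $g$ computable. In particular, neither has an FPTAS.*

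*Proof.* We claim that there is a constant $d$ such that, for every $q\ge2$, some member of $\mathcal H$ has both a $q$-obstruction and a star coloring with $d$ colors.

Suppose first that for every $q$, some $B(H)$ with $H\in\mathcal H$ contains an induced subdivision of $W_q$. Delete all types and constraints outside this subdivision. Each remaining type keeps at least two constraints, and no two become equal, since there is no 4-cycle. We obtain a member of $\mathcal H$ whose incidence graph is the subdivision. Each of its types meets at most 6 others. So 7 colors suffice to color intersecting types differently, and this is a star coloring with any centers.

Suppose instead that for some $q_0$, no $B(H)$ contains an induced subdivision of $W_{q_0}$. Let $\omega$ bound the overlap, and put $s=\omega+3$. The incidence graphs contain no $K_s$ because they are bipartite, and no $K_{s,s}$ because $s>\omega$. By Fact 2 and Lemma 3, all members of $\mathcal H$ have star colorings with a bounded number of colors. If $\lambda$ is unbounded, obstructions of kind (a) occur for all $q$. If $\mathrm{tw}$ is unbounded, Fact 1 supplies those of kind (b). The claim follows.

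Now let a graph $\Gamma$ with $m$ vertices and at least one edge be given, together with $q\ge2$. Enumerate $\mathcal H$, testing each member exhaustively, until a pattern as in the claim is found. This takes time depending only on $q$. Apply Lemmas 2 and 1. As $d$ is constant, the resulting $|I|$ and $V$ are at most $g_1(q)m^{O(1)}$ for a computable $g_1$, and $k$ depends only on $q$.

Run the supposed scheme with $\varepsilon=1/(V+1)$. Values are integers, so it returns the value $V$ exactly when $\mathrm{OPT}(I)=V$, that is, exactly when $\Gamma$ has a clique of size $q$. The total time is $g_2(q)m^{O(1)}$ for a computable $g_2$. Hence $FPT=W[1]$. ∎

## 3 A Pseudo-Polynomial Time Algorithm for Bounded Treewidth and Connectivity

Let $I$ be an instance of 0/1 MCKP with pattern $H$. Write $\tau=\max(1,\mathrm{tw}(H))$, $\lambda=\lambda(H)$ and $U=\sum_j v_j$. The running time must not be polynomial in the weights themselves, because rounding them can destroy feasibility.

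### 3.1 Preparations

In this section, types include the one-element types of private items. Let $B$ be $B(H)$ with these types added as leaves. Its treewidth is at most $\tau$, and any two constraints can still be separated by deleting at most $\lambda$ types.

For a type $p$ and $0\le r\le U$, let $Y_p(r)$ be the least weight of a set of items of type $p$ with value exactly $r$. Call $r$ *admissible* for $p$ if such a set exists. As in [1], the problem is to choose admissible numbers $r_p$ so as to

$$\max\sum_p r_p\qquad\text{s.t.}\quad\sum_{p\ni i}Y_p(r_p)\le b_i,\quad i=1,\dots,k. \tag{3.1}$$

We use a nice tree decomposition [2] of $B$ of width at most $\tau$, with empty bags at the root and the leaves. For a tree node $t$, let $R_t$ and $P_t$ be the constraints and types in its bag. Let $R_t^-$ and $P_t^-$ be the *forgotten* constraints and types, which occur below $t$ but not in its bag. Every neighbor of a forgotten node is forgotten or in the bag.

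A *partial solution* at $t$ is a choice of admissible $r_p$, for $p\in P_t\cup P_t^-$, that satisfies all constraints in $R_t^-$. Its *key* and its *load vector* are, respectively,
$$\Bigl((r_p)_{p\in P_t},\ \sum_{p\in P_t^-}r_p\Bigr)\qquad\text{and}\qquad\Bigl(\sum_{p\in P_t^-,\ p\ni i}Y_p(r_p)\Bigr)_{i\in R_t}.$$
For each key, the *table* of $t$ lists the coordinatewise minimal load vectors that occur with that key, with one partial solution for each.

### 3.2 Algorithm A1

*Step 1.* Compute all $Y_p(r)$ by the usual dynamic program over values. Find a tree decomposition of $B$ of minimum width, in time $|I|^{O(\tau)}$ by [14], and make it nice.

*Step 2.* Compute the tables from the leaves upwards. A leaf has only the empty partial solution. At any other node $t$, form candidates from the tables of the children:

1) If $t$ introduces a constraint, append a zero load coordinate.
2) If $t$ introduces a type $p$, extend each entry by every admissible $r_p$.
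3) If $t$ forgets a type $p$, move $r_p$ into the sum in the key. Add $Y_p(r_p)$ to the load of each $i\in p\cap R_t$.
4) If $t$ forgets a constraint $i$, keep the entries in which the load of $i$ plus $\sum_{p\in P_t,\,p\ni i}Y_p(r_p)$ is at most $b_i$. Then drop this coordinate.
5) If $t$ is a join, combine every two entries, one from each child, that agree on $P_t$. Add their forgotten values and their load vectors.

For each key, retain one candidate for each minimal load vector.

*Step 3.* Output the items corresponding to the entry of largest value at the root.

Applied to all partial solutions of the children, rules 1)–5) produce exactly the partial solutions at $t$. Replace an input by one with the same key and no larger loads. The output then keeps its key, has no larger loads, and still passes the test in 4). By induction, Step 2 computes the tables correctly, and Step 3 solves (3.1).

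It remains to bound the tables. This is the only use of $\lambda$.

**Lemma 4.** *Every table has at most $(U+1)^{\tau\lambda+\tau+2}$ entries.*

*Proof.* Fix $t$. While two constraints of $R_t$ lie in one component of $B$, delete at most $\lambda$ types that separate them. Each round increases the number of components meeting $R_t$, and $|R_t|\le\tau+1$. We obtain a set $D$ of at most $\tau\lambda$ types such that the constraints of $R_t$ lie in distinct components of $B-D$.

Divide $P_t^--D$ into *groups*. For $i\in R_t$, the group $G_i$ consists of those types that lie in the component of $i$. The group $G_0$ consists of the rest. All types outside $D$ that contain a given constraint lie in its component. Consequently every constraint is adjacent to at most one group, and $i\in R_t$ is adjacent to no group other than $G_i$.

The *profile* of a partial solution consists of the numbers $r_p$ for $p\in P_t\cup(D\cap P_t^-)$, together with the total value of each group. The profile determines the key. It has at most
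$$|P_t|+\tau\lambda+|R_t|+1\le\tau\lambda+\tau+2$$
coordinates, each in $\{0,\dots,U\}$.

Suppose two table entries have the same profile. They agree on all types outside the groups, and we keep these common choices. On each $G_i$ with $i\in R_t$, copy an entry that has the smaller load at $i$. On $G_0$, copy either entry.

Each constraint of $R_t^-$ now sees exactly the choices of one of the two entries, so it is satisfied. We have a partial solution with the same profile, hence the same key. Its load vector is the coordinatewise minimum of the two given vectors. Both of these are minimal, so they are equal and the entries coincide. Thus there is at most one entry for each profile. ∎

The work at a node is polynomial in $|I|$, $U$ and the table sizes. Algorithm A1 therefore runs in time $(|I|+U)^{O(\tau(\lambda+1))}$.

**Comment.** The algorithm never computes $\lambda$ or the sets $D$. They appear only in the analysis.

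## 4 FPTAS and the Classification of Patterns

**Algorithm A2.**

*Input.* An instance $I$ of 0/1 MCKP or Integer MCKP, and $0<\varepsilon<1$.

*Step 1.* In the integer case, replace each item $j$ by 0/1 items $(2^sv_j,2^sw_j)$ of the same type, one for each $s\ge0$ with $2^sw_j\le\min\{b_i\mid j\in S_i\}$. From now on, $n$ and the largest value $v_{\max}$ refer to the 0/1 instance.

*Step 2.* Put $K=\varepsilon v_{\max}/n$, and replace every value $v_j$ by $u_j=\lceil v_j/K\rceil$.

*Step 3.* Run A1 and output the corresponding solution of $I$.

**Theorem 2.** *On an instance $I$ with pattern $H$, Algorithm A2 finds a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}(I)$ in time $(|I|/\varepsilon)^{O((\mathrm{tw}(H)+1)(\lambda(H)+1))}$.*

*Proof.* Every feasible multiplicity of an item is a sum of distinct powers of two allowed in Step 1. So that step preserves the optimum. It also preserves the pattern and increases the input length polynomially.

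Let $J$ be the set found by A1, and let $J^*$ be optimal for the values $v_j$. Since $Ku_j-K<v_j\le Ku_j$,
$$\sum_{j\in J}v_j\ge K\sum_{j\in J}u_j-Kn\ge K\sum_{j\in J^*}u_j-Kn\ge \mathrm{OPT}(I)-\varepsilon v_{\max}.$$
Every item fits by itself, so $v_{\max}\le\mathrm{OPT}(I)$. Finally $\sum_j u_j\le n(n/\varepsilon+1)$, and the time bound follows from Section 3. ∎

Theorems 1 and 2 together give the classification.

**Theorem 3.** *Assume $FPT\ne W[1]$, and let $\mathcal H$ be a recursively enumerable hereditary class of patterns of bounded overlap. Then 0/1 MCKP with patterns in $\mathcal H$ has an FPTAS if and only if $\mathrm{tw}$ and $\lambda$ are bounded on $\mathcal H$. The same holds for Integer MCKP.*

## 5 The Classification of Intersection Graphs

A simple graph $G$ is itself a pattern of overlap at most 1. For it, $\lambda(G)$ is the local edge-connectivity, that is, the largest number of edge-disjoint paths between two vertices.

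**Theorem 4.** *Let $\mathcal G$ be a class of graphs, and consider 0/1 MCKP or Integer MCKP on the instances whose intersection graph lies in $\mathcal G$.*

1) *If treewidth and local edge-connectivity are bounded on $\mathcal G$, there is an FPTAS.*
2) *If either is unbounded, and $\mathcal G$ is recursively enumerable and closed under subgraphs, there is no FPTAS unless $FPT=W[1]$.*

*Proof.* 1) Let an instance have pattern $H$ and intersection graph $G$. Each type is a clique of $G$, so it lies in a bag of any tree decomposition of $G$. For each type, attach to such a bag a copy that also contains the node of that type. This gives a tree decomposition of $B(H)$ whose width is larger by at most one.

The ends of an edge of $G$ have at most $\lambda(G)-1$ common neighbors. So the edge lies in at most $2^{\lambda(G)-1}$ types. Any two vertices are separated by a cut of at most $\lambda(G)$ edges, and every type meeting both sides contains one of these edges. Hence $\lambda(H)\le\lambda(G)2^{\lambda(G)-1}$, and Theorem 2 applies.

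2) Regard $\mathcal G$ as a hereditary class of patterns. An instance with pattern $G$ has intersection graph $G$. The graph $B(G)$ is a subdivision of $G$, so its treewidth is at least that of $G$. Now apply Theorem 1. ∎

The criterion separates two familiar classes, and the one of smaller treewidth is the harder. Halin graphs, which consist of a plane tree without vertices of degree 2 and a cycle through its leaves in their planar order, have treewidth at most 3. Outerplanar graphs have treewidth at most 2 [15].

**Corollary.** *For both versions of MCKP:*

1) *There is an FPTAS when the intersection graph is a Halin graph.*
2) *Unless $FPT=W[1]$, there is no FPTAS when the intersection graph is outerplanar, even if every item lies in at most two sets.*
3) *For outerplanar intersection graphs with $k\ge3$, a $(1-\varepsilon)$-approximation can be found in time $(|I|/\varepsilon)^{O(\log k)}$.*

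*Proof.* 1) Given two vertices, delete an edge of the tree path between them. This splits the leaves into two arcs of the cycle, so deleting two cycle edges completes the separation. Thus $\lambda(G)\le3$.

2) Start with an edge $uu'$. In each round, add a new vertex for every edge created in the preceding round, and join it to both ends of that edge. The resulting halved Farey graphs (see [16]) are outerplanar. The edges created in any one round form a path from $u$ to $u'$, so $\lambda$ is unbounded. Apply Theorem 1 to the outerplanar graphs, regarded as patterns.

3) We show that $\lambda(G)\le2\log_2k+1$. After adding edges, $G$ is a triangulated convex $k$-gon. Its dual tree has a node of degree 3 for each triangle and a leaf for each side. If the nearest leaf to a node is at distance $h\ge1$, then $3\cdot2^{h-1}$ nodes lie at distance $h$ from it, and they lead to different leaves. So $h\le\log_2k$.

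Two vertices of $G$ split the boundary into two arcs. Label each node of the dual tree with the arc of a nearest leaf. Some two adjacent nodes have different labels. Hence a tree path with at most $2\log_2k+1$ edges joins leaves on different arcs. The edges of $G$ crossed by this path separate the two vertices.

An edge of an outerplanar graph lies in at most three cliques, namely itself and two triangles. As in the proof of Theorem 4, we get $\lambda(H)\le3\lambda(G)$ and $\mathrm{tw}(H)\le3$. Theorem 2 gives the bound. ∎

**Comment.** The private items of a constraint can also be placed in a new constraint of large capacity. This adds a leaf to the intersection graph and preserves outerplanarity. So part 2) also holds for demand matching on outerplanar graphs with parallel edges. Part 3) explains the choice of assumption: the outerplanar case is not strongly NP-hard unless every problem in NP can be solved in quasi-polynomial time.

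## 6 An Open Problem

The bound on the overlap cannot simply be dropped from Theorem 3. Consider the patterns with types $\{1,2,i\}$ for $3\le i\le k$, which have $\lambda=k-2$. Apart from their private items, constraints 1 and 2 always carry the same load. A dynamic program over $i$ finds the least such load for each total value. One can then try all values for the private items of these two constraints. With scaling, this is an FPTAS.

Which hereditary classes of patterns of unbounded overlap admit an FPTAS? An answer seems to require a notion of connectivity that counts many types as one when they affect the rest of the instance through a single number.
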